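\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ic}{\iota_C}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Argmin}{Argmin}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}[proposition]{Remark}

\title{A short convergence proof for nested splitting algorithms\\ in constrained image recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

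\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the weak convergence of the two algorithms of Chaux, Pesquet and Pustelnik in which forward-backward and Douglas-Rachford iterations are nested. One inequality and one lemma on sequences replace the three convergence theorems on which the result has rested. Both are proved in full, and no convergence theorem for a splitting or fixed point method is invoked. The original parameter ranges are kept, and two hypotheses on the first algorithm are removed. For the second algorithm, an appendix shows that the required numbers of inner iterations can be fixed before the run, which the original argument does not establish.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational image recovery commonly involves three terms: a smooth measure of fidelity to the data, a nonsmooth penalty on wavelet or frame coefficients, and a hard constraint such as a range of pixel values. Let $\HH$ be a real Hilbert space, and write $\Gamma_0(\HH)$ for the set of proper lower semicontinuous convex functions on $\HH$. The model reads as follows.

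\begin{problem}\label{pb:main}
Given a closed convex set $C\neq\varnothing$ in $\HH$, a function $f\in\Gamma_0(\HH)$, and a convex differentiable function $g\colon\HH\to\mathbb R$ whose gradient is Lipschitz continuous with constant $\beta>0$, minimize $f+g$ over $C$.
\end{problem}

Call two convex sets \emph{qualified} if one of them meets the interior of the other, or if $\HH$ is finite dimensional and their relative interiors meet. As in \cite{CPP}, the following is assumed throughout.

\begin{assumption}\label{as:main}
Problem~\ref{pb:main} has a solution, and $C$ and $\dom f$ are qualified.
\end{assumption}

Chaux, Pesquet and Pustelnik \cite{CPP} solved this problem by running a forward-backward loop inside a Douglas-Rachford loop, or the reverse. Their main result \cite[Propositions~4.1 and~4.2]{CPP} is the weak convergence of both methods. Besides an induction on the inner errors, its proof uses three convergence theorems. Two are imported from the theory of averaged operators: one for the inexact Douglas-Rachford method \cite{C04}, and one for the inexact forward-backward method with variable step-sizes \cite{CW}. The third \cite[Proposition~3.6]{CPP}, obtained by a long computation with reflections, gives strong convergence of the Douglas-Rachford method with relaxation parameters up to and including $2$.

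Each of these theorems has since been revisited. The Douglas-Rachford analysis was simplified in \cite{Sv}, the forward-backward theorem was extended in \cite{CY}, and the strong convergence result was derived from function value estimates in \cite[Theorem~2.1]{DYfast}. The work closest to ours concerns the three-operator scheme of Davis and Yin \cite{DY}, which contains both basic methods. A direct convergence proof for a fixed step-size appears in \cite{AT}, and variable step-sizes are treated in \cite{ADT} through relocated fixed point iterations.

Our aim is to derive the whole result of \cite{CPP} from two short lemmas. We work with the \emph{residual} of each loop, that is, the vector subtracted from the current point. An inequality for this residual shows that the two outer loops are instances of the same recursion. The same inequality, summed, settles the inner Douglas-Rachford loop. Reflections, the calculus of averaged operators and the induction on the errors are then not needed.

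The individual devices have known sources. The inequality is in substance that of \cite{DY}, and arguing directly from monotonicity is the approach of \cite{AT}. The lemma on sequences combines the usual quasi-Fej\'er estimate (see \cite{C04}) with Opial's argument \cite{Op}. The comparison of step-sizes in \eqref{eq:steps} is also classical \cite[Theorem~10.9]{Beck}. Our contribution is the reduction to these two lemmas, the weaker hypotheses it yields, and the uniform estimate in the appendix.

The inequality is established in Section~\ref{sec:tools} and the lemma on sequences in Section~\ref{sec:iter}. Section~\ref{sec:algo} applies them to the two algorithms, and recovers everything proved in \cite[Propositions~4.1 and~4.2]{CPP}. Appendix~\ref{ap:unif} deals with a stronger reading of the second of these statements.

\section{An inequality for proximity operators}\label{sec:tools}

For $\varphi\in\Gamma_0(\HH)$, $\prox_\varphi x$ denotes the minimizer of $\varphi+\frac12\|\cdot-x\|^2$. The indicator function of $C$ is $\ic$, the projection onto $C$ is $P_C=\prox_{\ic}$, and $\zer G$ is the set of zeros of an operator $G$.

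An operator $G\colon\HH\to\HH$ is \emph{firmly nonexpansive} if $\scal{Gz-Gz'}{z-z'}\ge\|Gz-Gz'\|^2$ for all $z,z'$. It is then nonexpansive and, for $t\in\left]0,2\right]$, expanding the square shows that $T=\Id-tG$ satisfies
\begin{equation}\label{eq:step}
\|Tz-Tz'\|^2\le\|z-z'\|^2-t(2-t)\|Gz-Gz'\|^2.
\end{equation}
In particular $\|Tz-T(Tz)\|\le\|z-Tz\|$, which means that
\begin{equation}\label{eq:res}
\|G(z-tGz)\|\le\|Gz\|.
\end{equation}

We take three standard facts of convex analysis for granted \cite{BC}. In them, $\varphi,\psi\in\Gamma_0(\HH)$.
\begin{itemize}
\item[(F1)] $p=\prox_\varphi x$ if and only if $x-p\in\partial\varphi(p)$. The subdifferential $\partial\varphi$ is monotone, so that $\prox_\varphi$ is nonexpansive.
\item[(F2)] If $\dom\varphi$ and $\dom\psi$ are qualified, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.
\item[(F3)] $\nabla g/\beta$ is firmly nonexpansive (Baillon-Haddad theorem). By \eqref{eq:step}, $\Id-\gamma\nabla g$ is thus nonexpansive for $\gamma\in[0,2/\beta]$.
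\end{itemize}

\begin{lemma}\label{le:ineq}
Let $\varphi,\psi\in\Gamma_0(\HH)$ have qualified domains, let $\gamma\ge0$, and let $\mu\ge0$ be such that $\psi-\frac\mu2\|\cdot\|^2$ is convex. Define the residual $G$ of $(\varphi,\psi,\gamma)$ by
\[
Gz=y-w,\qquad y=\prox_\psi z,\qquad w=\prox_\varphi\big(2y-z-\gamma\nabla g(y)\big).
\]
Then $\prox_\psi(\zer G)=\Argmin(\varphi+\psi+\gamma g)$ and, for all $z,z'\in\HH$,
\begin{equation}\label{eq:key}
\scal{Gz-Gz'}{z-z'}\ge\Big(1-\frac{\gamma\beta}{4}\Big)\|Gz-Gz'\|^2+\mu\|\prox_\psi z-\prox_\psi z'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By (F1), a point $y+b$ is a zero of $G$ with image $y$ under $\prox_\psi$ if and only if $b\in\partial\psi(y)$ and $-b-\gamma\nabla g(y)\in\partial\varphi(y)$. By (F2), such a $b$ exists if and only if $y$ minimizes $\varphi+\psi+\gamma g$.

For arbitrary $z$, set $b=z-y\in\partial\psi(y)$, $c=\nabla g(y)$ and $a=y-b-\gamma c-w\in\partial\varphi(w)$. Then $r=Gz$ satisfies $r=y-w=a+b+\gamma c$ and $z-r=w+b$. With $\Delta$ denoting the difference between the values at $z$ and at $z'$, we get
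\begin{align*}
\scal{\Delta r}{\Delta z-\Delta r}
&=\scal{\Delta a+\Delta b+\gamma\Delta c}{\Delta w}+\scal{\Delta y-\Delta w}{\Delta b}\\
&=\scal{\Delta a}{\Delta w}+\scal{\Delta b}{\Delta y}+\gamma\scal{\Delta c}{\Delta y-\Delta r}.
\end{align*}
By monotonicity, the first term is nonnegative and the second is at least $\mu\|\Delta y\|^2$. By (F3), the third is at least $\gamma\big(\|\Delta c\|^2/\beta-\|\Delta c\|\|\Delta r\|\big)\ge-\gamma\beta\|\Delta r\|^2/4$.
\end{proof}

\section{Iterative search for a zero of a residual}\label{sec:iter}

Both outer loops will be covered by the next statement.

\begin{lemma}\label{le:conv}
Let $G,G_0,G_1,\ldots$ be firmly nonexpansive operators with the same nonempty set of zeros, such that $\|Gu\|\le\|G_nu\|$ for all $u$ and $n$. Let $t_n\in\left]0,2\right[$ and $u_n\in\HH$ be such that the errors $\varepsilon_n=\|u_{n+1}-u_n+t_nG_nu_n\|$ are summable. Suppose that one of the following holds:
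\begin{enumerate}
\item\label{c:var} $\inf_n t_n(2-t_n)>0$;
\item\label{c:fix} $G_n\equiv G$ and $\sum_n t_n(2-t_n)=+\infty$.
\end{enumerate}
Then $(u_n)_{n\in\NN}$ converges weakly to a zero of $G$.
\end{lemma}

\begin{proof}
Any nonnegative sequence with $s_{n+1}\le s_n+\varepsilon_n$ converges, since $s_n+\sum_{k\ge n}\varepsilon_k$ is nonincreasing. Let $z\in\zer G$, $s_n=\|u_n-z\|$ and $v_n=u_n-t_nG_nu_n$. By \eqref{eq:step},
\[
\|v_n-z\|^2\le s_n^2-t_n(2-t_n)\|Gu_n\|^2.
\]
Hence $s_{n+1}\le s_n+\varepsilon_n$, and $(s_n)_{n\in\NN}$ converges. Since $\|v_n-z\|^2\ge s_{n+1}^2-2s_{n+1}\varepsilon_n$, summation yields $\sum_n t_n(2-t_n)\|Gu_n\|^2<+\infty$. In case~\ref{c:var}, this gives $Gu_n\to0$. In case~\ref{c:fix}, \eqref{eq:res} gives $\|Gu_{n+1}\|\le\|Gv_n\|+\varepsilon_n\le\|Gu_n\|+\varepsilon_n$, so $\|Gu_n\|$ has a limit, which must again be $0$.

If $u_{n_k}\rightharpoonup q$, then $\|Gu_{n_k}-Gq\|^2\le\scal{Gu_{n_k}-Gq}{u_{n_k}-q}\to0$, whence $Gq=0$. So, for two weak cluster points $q$ and $q'$, the sequence $\|u_n-q'\|^2-\|u_n-q\|^2$ converges, and so does $\scal{u_n}{q-q'}$. The limit of the latter equals both $\scal{q}{q-q'}$ and $\scal{q'}{q-q'}$, so $q=q'$. The bounded sequence $(u_n)_{n\in\NN}$ therefore converges weakly to a zero of $G$.
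\end{proof}

\section{Convergence of the algorithms minimizing $f+g+\ic$}\label{sec:algo}

\subsection{First method: forward-backward loop inside a Douglas-Rachford loop}

\begin{algorithm}[\cite{CPP}]\label{al:one}
Fix $\kappa>0$, $\underline\gamma>0$ and $\underline\lambda>0$. Take $\gamma_{m,n}\in[\underline\gamma,2/(\kappa\beta)[$, $\lambda_{m,n}\in[\underline\lambda,1]$, and $\tau_m\in\left]0,2\right[$ with $\sum_m\tau_m(2-\tau_m)=+\infty$. Starting from $z_0=z_{-1/2}\in C$, repeat for $m=0,1,\ldots$
\begin{itemize}
\item[1.] Pick $N_m\ge1$, put $x_{m,0}=z_{m-1/2}$ and, for $0\le n<N_m$,
\[
x_{m,n+1}=(1-\lambda_{m,n})x_{m,n}+\lambda_{m,n}P_C\Big(\frac{x_{m,n}-\gamma_{m,n}(\kappa\nabla g(x_{m,n})-z_m)}{1+\gamma_{m,n}}\Big).
\]
\item[2.] Put $z_{m+1/2}=x_{m,N_m}$ and $z_{m+1}=z_m+\tau_m\big(\prox_{\kappa f}(2z_{m+1/2}-z_m)-z_{m+1/2}\big)$.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{pr:one}
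Let $\rho=1-\underline\lambda\,\underline\gamma/(1+\underline\gamma)$. Algorithm~\ref{al:one} has the following properties.
\begin{enumerate}
\item\label{one:i} The sequence $(z_m)_{m\in\NN}$ has a weak limit $z$, and $\prox_{\ic+\kappa g}z$ solves Problem~\ref{pb:main}, provided that
\begin{equation}\label{eq:cond}
\sum_{m\ge1}\rho^{N_m}\|z_m-z_{m-1}\|<+\infty.
\end{equation}
\item\label{one:ii} All the points $x_{m,n}$ and $z_{m+1/2}$ belong to $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{one:i}: Let $p_m=\prox_{\ic+\kappa g}z_m$, so that $z_m-p_m-\kappa\nabla g(p_m)\in\partial\ic(p_m)$. For $\gamma=\gamma_{m,n}$, the map
\[
x\mapsto P_C\Big(\frac{x-\gamma(\kappa\nabla g(x)-z_m)}{1+\gamma}\Big)
\]
fixes $p_m$ by (F1) and is $(1+\gamma)^{-1}$-Lipschitz by (F3). Each inner step thus multiplies the distance to $p_m$ by at most $\rho$. For $m\ge1$, the error $\delta_m=\|z_{m+1/2}-p_m\|$ then satisfies
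\[
\delta_m\le\rho^{N_m}\|z_{m-1/2}-p_m\|\le\rho\,\delta_{m-1}+\rho^{N_m}\|z_m-z_{m-1}\|.
\]
As $\rho<1$, taking partial sums and using \eqref{eq:cond} shows that $\sum_m\delta_m<+\infty$.

Let $G$ be the residual of $(\kappa f,\ic+\kappa g,0)$. By Lemma~\ref{le:ineq}, $G$ is firmly nonexpansive and $\prox_{\ic+\kappa g}$ maps $\zer G$ onto the nonempty solution set. Step~2 gives $\|z_{m+1}-z_m+\tau_mGz_m\|\le3\tau_m\delta_m\le6\delta_m$, and Lemma~\ref{le:conv}\ref{c:fix} applies.

\ref{one:ii}: Each inner iterate is a convex combination of the previous one and a point of $C$.
\end{proof}

\begin{remark}
In \cite[Proposition~4.1]{CPP}, it is assumed that, for some $\xi>0$,
\[
(\forall m\ge1)\qquad\rho^{N_m-1}\big(1+\xi^{-1}\rho^{1-m}\|z_m-z_{m-1}\|\big)\le1.
\]
This bounds the $m$-th term of \eqref{eq:cond} by $\xi\rho^m$, so that result is recovered. Its two further hypotheses, namely $\inf g(C)>-\infty$ and a lower bound on $N_0$, can be dropped.
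\end{remark}

\subsection{Second method: Douglas-Rachford loop inside a forward-backward loop}

\begin{algorithm}[\cite{CPP}]\label{al:two}
Take $\gamma_n\in[\underline\gamma,\overline\gamma]\subset\left]0,2/\beta\right[$, $\lambda_n\in[\underline\lambda,1]$ and $\tau_{n,m}\in[\underline\tau,2]$, where $\underline\lambda>0$ and $\underline\tau>0$. Starting from $x_0\in C$, repeat for $n=0,1,\ldots$
\begin{itemize}
\item[1.] Put $x_n'=x_n-\gamma_n\nabla g(x_n)$ and $z_{n,0}=2\prox_{\gamma_nf}x_n'-x_n'$.
\item[2.] Pick $M_n\ge1$ and, for $0\le m<M_n$, put
\[
y_{n,m}=P_C\Big(\frac{z_{n,m}+x_n'}{2}\Big),\quad
z_{n,m+1}=z_{n,m}+\tau_{n,m}\big(\prox_{\gamma_nf}(2y_{n,m}-z_{n,m})-y_{n,m}\big).
\]
\item[3.] Put $x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_{n,M_n-1}$.
\end{itemize}
\end{algorithm}

In \cite{CPP}, Step~2 is left as soon as $z_{n,m+1}=z_{n,m}$. The inner sequence is constant from then on, so this test does not affect $x_{n+1}$.

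\begin{proposition}\label{pr:two}
Algorithm~\ref{al:two} has the following properties.
\begin{enumerate}
\item\label{two:i} There are positive integers $(\overline M_n)_{n\in\NN}$ such that $(x_n)_{n\in\NN}$ converges weakly to a solution of Problem~\ref{pb:main} whenever $M_n\ge\overline M_n$ for every $n$.
\item\label{two:ii} All the points $x_n$ belong to $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{two:i}: \emph{Inner loop.} Fix $n$ and omit it from $y_{n,m}$, $z_{n,m}$ and $\tau_{n,m}$. Let $\psi=\ic+\frac12\|\cdot-x_n'\|^2$ and let $G$ be the residual of $(\gamma_nf,\psi,0)$. Step~2, continued indefinitely, reads $y_m=\prox_\psi z_m$ and $z_{m+1}=z_m-\tau_mGz_m$. The point $p_n=\prox_{\ic+\gamma_nf}x_n'$ minimizes $\gamma_nf+\psi$, so $p_n=\prox_\psi\bar z$ for some $\bar z\in\zer G$. Expanding the square and using \eqref{eq:key} with $\mu=1$, we obtain
\begin{equation}\label{eq:inner}
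\|z_{m+1}-\bar z\|^2\le\|z_m-\bar z\|^2-\tau_m(2-\tau_m)\|Gz_m\|^2-2\tau_m\|y_m-p_n\|^2.
\end{equation}
Thus $\sum_m\|y_m-p_n\|^2<+\infty$. Choose $\overline M_n$ so that $\|y_m-p_n\|\le2^{-n}$ for all $m\ge\overline M_n-1$.

\emph{Outer loop.} For $\gamma\in[\underline\gamma,\overline\gamma]$, the residual of $(\ic+\gamma f,0,\gamma)$ is
\[
R_\gamma x=x-\prox_{\ic+\gamma f}\big(x-\gamma\nabla g(x)\big).
\]
By Lemma~\ref{le:ineq}, its zeros are the solutions of Problem~\ref{pb:main}, and $\alpha R_\gamma$ is firmly nonexpansive for $\alpha=1-\overline\gamma\beta/4>1/2$. Let $r=R_\gamma x$ and $s=R_{\underline\gamma}x$. We have $r/\gamma-\nabla g(x)\in\partial(\ic+f)(x-r)$, and likewise for $s$. Monotonicity and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:steps}
0\le\scal{r/\gamma-s/\underline\gamma}{s-r}\le\big(\|r\|/\gamma-\|s\|/\underline\gamma\big)\big(\|s\|-\|r\|\big),
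\end{equation}
which forces $\|s\|\le\|r\|$. Finally,
\begin{equation}\label{eq:outer}
\|x_{n+1}-x_n+\lambda_nR_{\gamma_n}x_n\|=\lambda_n\|y_{n,M_n-1}-p_n\|\le2^{-n}.
\end{equation}
So Lemma~\ref{le:conv}\ref{c:var} applies to $\alpha R_{\underline\gamma}$ and $G_n=\alpha R_{\gamma_n}$, with $t_n=\lambda_n/\alpha\in[\underline\lambda,1/\alpha]\subset\left]0,2\right[$.

\ref{two:ii}: The point $x_{n+1}$ is a convex combination of $x_n$ and a point of $C$.
\end{proof}

\begin{remark}\label{re:two}\
\begin{enumerate}
\item Here, exactly as in the proof in \cite{CPP}, $\overline M_n$ is chosen once $x_n$ is known, so it may depend on $M_0,\ldots,M_{n-1}$. The statement can also be read as asserting that one sequence $(\overline M_n)_{n\in\NN}$ serves for all choices of $(M_n)_{n\in\NN}$. This stronger assertion is proved in Appendix~\ref{ap:unif}.
\item The results extend to \cite[Problem~4.1]{CPP}, where $g\in\Gamma_0(\HH)$ has a $\beta$-Lipschitz gradient only on an open set containing $C$. Indeed, (F3) is valid on open convex sets \cite[Theorem~3.1]{PV}. Applied to a thin neighbourhood of each segment of $C$, it holds on $C$. This is enough, because our proofs evaluate $\nabla g$ and $R_\gamma$ only at points of the weakly closed set $C$.
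\end{enumerate}
\end{remark}

\section{Conclusion}

The two outer loops converge for one reason: up to summable errors, each subtracts a multiple of a firmly nonexpansive residual. Of the inner loops, one is a strict contraction and the other is controlled by the last term of \eqref{eq:key}. Separability of $\HH$, which is assumed in \cite{CPP}, plays no role.

\appendix
\section{Study of the thresholds in Proposition~\ref{pr:two}}\label{ap:unif}

We show that $(\overline M_n)_{n\in\NN}$ can be chosen as a function of the problem, $x_0$, $(\gamma_n)$ and $(\tau_{n,m})$ alone. This requires the inner loop to converge uniformly in its input. The last-iterate bound of \cite[Theorem~2.1]{DYfast}, whose argument we follow in Case~1 below, needs relaxation parameters bounded away from $2$. Near $2$ the residual need not vanish, and we compare iterates two steps apart instead. The energy used for this purpose is akin to the Douglas-Rachford envelope of \cite{PSB}.

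\begin{lemma}\label{le:unif}
Fix $n$, and let the input $x=x_n'$ of the inner loop range over a bounded set $B$. Then $y_{n,m}\to\prox_{\ic+\gamma_nf}x$ as $m\to+\infty$, uniformly for $x\in B$.
\end{lemma}

\begin{proof}
We keep the notation of \eqref{eq:inner}, with $\varphi=\gamma_nf$ and $p=p_n$. The constants in $O(\cdot)$ depend neither on $x\in B$ nor on $m$. By (F1), $p$ and $z_0$ are $O(1)$.

We first find a zero $\bar z=O(1)$ of $G$. By (F2), $x-p=\bar a+v$ with $\bar a\in\partial\varphi(p)$ and $v\in\partial\ic(p)$. By Assumption~\ref{as:main}, the cone $V$ generated by $\dom f-C$ is a closed subspace. It contains $\dom f-p$ and $C-p$, so we may move the component of $\bar a$ in $V^\perp$ to $v$ and assume that $\bar a\in V$. For fixed $u\in\dom f$ and $c\in C$,
\[
\scal{\bar a}{u-c}\le\varphi(u)-\varphi(p)+\scal{x-p}{p-c}.
\]
The right-hand side is bounded above for $x\in B$, since $\varphi$ has a continuous affine minorant. The uniform boundedness principle in $V$ gives $\bar a=O(1)$, and we take $\bar z=p-\bar a$.

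Set $r_m=Gz_m$, $w_m=y_m-r_m$ and $a_m=y_m+r_m-z_m\in\partial\varphi(w_m)$. By \eqref{eq:inner} and nonexpansiveness, all these vectors are $O(1)$, and
\begin{equation}\label{eq:sums}
\sum_m\|y_m-p\|^2+\sum_m(2-\tau_m)\|r_m\|^2=O(1).
\end{equation}
With $d_m=\|z_{m+2}-z_m\|=\|\tau_mr_m+\tau_{m+1}r_{m+1}\|$, \eqref{eq:inner} also gives
\[
2\underline\tau\|y_m-p\|^2\le\|z_m-\bar z\|^2-\|z_{m+2}-\bar z\|^2=O(d_m).
\]
It therefore suffices to prove that $d_m\to0$ uniformly.

\emph{Case 1: $\sum_m(2-\tau_m)=+\infty$.} By \eqref{eq:res}, $\|r_m\|$ is nonincreasing. So $d_m\le4\|r_m\|$, while \eqref{eq:sums} gives $\|r_m\|^2\sum_{k\le m}(2-\tau_k)=O(1)$.

\emph{Case 2: $\sum_m(2-\tau_m)<+\infty$.} Put
\[
\eta_m=\|y_m-p\|+\|y_{m+1}-p\|+(2-\tau_m)+(2-\tau_{m+1}).
\]
Then $\sum_m\eta_m^2=O(1)$, and the definitions give
\[
r_m+r_{m+1}=a_{m+1}-a_m+O(\eta_m),\qquad r_{m+1}=p-w_{m+1}+O(\eta_m).
\]
Let $E_m=\varphi(p)-\varphi(w_m)+\scal{a_m}{w_m-p}$. The subgradient inequalities at $w_m$ and $p$ show that
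\[
0\le E_m\le\scal{a_m-\bar a}{w_m-p}=O(1),\qquad
\scal{a_{m+1}-a_m}{p-w_{m+1}}\le E_m-E_{m+1}.
\]
Consequently,
\begin{align*}
\|r_m+r_{m+1}\|^2&=\|r_m\|^2-\|r_{m+1}\|^2+2\scal{r_m+r_{m+1}}{r_{m+1}}\\
&\le\big(\|r_m\|^2+2E_m\big)-\big(\|r_{m+1}\|^2+2E_{m+1}\big)+O(\eta_m).
\end{align*}
Since $d_m\le2\|r_m+r_{m+1}\|+O(\eta_m)$, summation and the Cauchy-Schwarz inequality yield $\sum_{k\le m}d_k^2=O(\sqrt m)$ for $m\ge1$. Hence $d_k=O(m^{-1/4})$ for some $k\in[m/2,m]$. As $\Id-\tau_jG$ is nonexpansive, we have $d_{j+1}\le d_j+|\tau_{j+2}-\tau_j|\,\|r_{j+2}\|$ for every $j$. It follows that
\[
d_m=O\Big(m^{-1/4}+\sum_{j\ge m/2}(2-\tau_j)\Big),
\]
which tends to $0$ uniformly.
\end{proof}

Now let $\bar x$ solve Problem~\ref{pb:main}, and let $K=\{x\in C\mid\|x-\bar x\|\le\|x_0-\bar x\|+2\}$. Lemma~\ref{le:unif} with $B=(\Id-\gamma_n\nabla g)(K)$ provides $\overline M_n$ such that \eqref{eq:outer} holds whenever $x_n\in K$ and $M_n\ge\overline M_n$. In that case, \eqref{eq:step} gives $\|x_{n+1}-\bar x\|\le\|x_n-\bar x\|+2^{-n}$. If $M_n\ge\overline M_n$ for every $n$, then by induction $\|x_n-\bar x\|\le\|x_0-\bar x\|+\sum_{k<n}2^{-k}$, so all the iterates stay in $K$. Thus \eqref{eq:outer} holds for every $n$, and the outer loop argument of Proposition~\ref{pr:two} gives weak convergence to a solution.

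\end{document}
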